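# An Infinite Hierarchy of Timed Context-Free Temporal Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested words and timed words each have a temporal logic that captures first-order logic. The logics EC_NTL and NMTL of Bozzelli, Murano and Peron combine the two settings, and we ask how far their expressiveness can be raised by adding modalities. In the pointwise semantics, we show that no family of first-order modalities of bounded quantifier rank captures first-order logic on timed nested words, even if the family is infinite and uses arbitrary real constants.

This follows from an exact hierarchy. We grade modalities by their *timing depth*. Depth $0$ already contains NMTL and every monadic second-order modality that ignores either time or the matching of calls and returns. We give existential first-order languages $L_m$, accepted by one-clock visibly pushdown timed automata (VPTA), such that $L_m$ is definable at depth $q$ if and only if $m\le 2^q$. This holds over both finite and infinite words. On finite words of duration less than $2$, incompleteness persists after adding the *within* operator and, as modalities, all VPTA with a fixed number of clocks. Finally, on the weakly monotone timings of an arbitrary set of finite nested words, some level of the hierarchy subsumes first-order logic if and only if the set has bounded nesting depth.

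## 1 Introduction

Temporal logics are the usual specification languages of model checking. A standard test for a choice of modalities is *expressive completeness*: every first-order (FO) property should be definable. Kamp's theorem [10] shows that LTL passes this test.

For recursive programs, executions are *nested words*, in which calls are matched with returns. The logic CaRet [2] has modalities that follow this structure. Alur et al. [1] obtained expressively complete logics for nested words, both with a finite set of modalities (the logic NWTL) and with a *within* operator, which confines a formula to one procedure call.

**Expressive completeness in real time.** Hirshfeld and Rabinovich [6] proved that, over the real line with the relation $+1$, modalities of bounded quantifier rank cannot express all counting properties. In the continuous semantics, this obstacle can be removed in three ways. Metric Temporal Logic (MTL) becomes complete over bounded time [12], with rational constants [9], or with counting modalities [8]. In the pointwise semantics, Ho, Ouaknine and Worrell [7] add two schemes of first-order modalities to MTL. The resulting logic is complete over time-bounded words and, with rational constants, over infinite timed words.

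Bozzelli, Murano and Peron [3] joined recursion and real time in Event-Clock Nested Temporal Logic (EC_NTL) and Nested Metric Temporal Logic (NMTL). They prove that EC_NTL is strictly weaker than visibly pushdown timed automata (VPTA) [3, Theorem 1]. They also prove that its modalities mixing time with nesting cannot be dropped [3, Theorem 2]. The witness is the property that some call returns after exactly one time unit. It is then natural to ask whether a few more modalities would account for all first-order interactions between time and nesting.

**Our contribution.** We show that the witness of [3] is the first member of an infinite sequence of obstacles. Let $L_m$ be the following property:

> Some call and its return enclose $m-1$ successive call–return pairs, and each of the $m$ delays before, between and after these pairs is exactly $1$.

Each $L_m$ is existential first-order and is accepted by a VPTA with one clock.

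We define logics $\mathsf{TL}_0\subseteq\mathsf{TL}_1\subseteq\cdots$ such that $\mathsf{TL}_q$ has all first-order modalities of quantifier rank $q$, with arbitrary real constants. The lowest level contains EC_NTL, NMTL, NWTL, all counting modalities and the modalities of [7]. We prove three results.

- $L_m$ is definable in $\mathsf{TL}_q$ exactly when $m\le2^q$ (Theorem 1). So the hierarchy is strict at every level, and neither rational constants nor counting give completeness.
- Bounding time does not give completeness either, even with the within operator and with $\kappa$-clock VPTA as modalities. For a variant $K_m$ of $L_m$, with $m\ge 3$ odd, we find the exact threshold in both $q$ and $\kappa$ (Theorem 2).
- Every $\mathsf{TL}_q$ is incomplete on the timings of *every* set of finite nested words of unbounded nesting depth (Theorem 3). As in [3], timings may contain simultaneous events.

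| Logic | Models | Property | Definable? |
|---|---|---|---|
| MSO modalities ignoring time or matching | finite | $L_1$ | no |
| $\mathsf{TL}_q$ | finite or infinite | $L_m$ | iff $m\le 2^q$ |
| $\mathsf{TL}_q$, within, $\kappa$-clock VPTA | finite, duration $<2$ | $K_m$, $m\ge3$ odd | iff $m\le\max(2^q,\kappa)$ |

*Table 1: Definability results.*

The proof arranges matching edges and unit delays in a cycle. One turn around the cycle applies an affine map, which has an integer fixed point exactly when a prime $p$ divides a length parameter $N$. A modality of small depth cannot see the whole cycle, and so acts as a finite automaton. We then choose $p$ coprime to the periods of all these automata.

Some ingredients are classical. Confining all truth sets to a small invariant class is the method of [6], although our class is different. The halving in Lemma 3 is the usual locality argument of finite model theory [11]. The properties $K_m$ are loop formulas of the kind used by Fortin [5] to capture FO over orders with monotone relations.

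## 2 Preliminaries

**Timed nested words.** We use the setting of [3]. Letters are subsets of a finite set of propositions, and each letter contains exactly one of $\mathit{call}$, $\mathit{ret}$ and $\mathit{int}$. Calls and returns are matched like brackets, and $\mu(i,j)$ means that $j$ is the matching return of the call $i$. The *nesting depth* of a finite word is the largest number of pairwise nested matched pairs.

A *timed word* is a nonempty word $\sigma$ with nondecreasing timestamps $\tau_i\in\mathbb R_+$, which diverge if $\sigma$ is infinite. We also call it a *timing* of $\sigma$. The *duration* of a finite timed word is its last timestamp minus its first.

A VPTA [4] is a nondeterministic timed automaton with an untimed stack. It pushes at calls, pops at returns, and leaves the stack unchanged at internal positions. On infinite words it uses Büchi acceptance.

**Predicate logics.** FO and monadic second-order logic (MSO) quantify over positions. Their atoms are $x<y$, $x=y$, $\mu(x,y)$, unary atoms for propositions and set variables, and the *time constraints*
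$$\tau_y-\tau_x<c,\qquad \tau_y-\tau_x=c\qquad(c\in\mathbb R_+).$$

We use two standard facts [11, 13]. Over a finite relational signature there are finitely many MSO types of each quantifier rank. The type of a concatenation of words is determined by the types of its factors, also when the last factor is infinite.

It follows that each MSO formula $\beta(y)$ over ordinary words has an *exponent*. This is an integer $n\ge1$ such that exchanging factors $z^n$ and $z^{2n}$, away from the position $y$, never changes the truth of $\beta$.

## 3 Temporal logics of bounded timing depth

A *modality* is an MSO formula $\alpha(x,X_1,\dots,X_a)$, where $a\ge0$. Temporal formulas are built from propositions by Boolean connectives and modalities. The formula $\alpha(\varphi_1,\dots,\varphi_a)$ holds at position $i$ if $\alpha$ is true when $x=i$ and each $X_h$ is the set of positions satisfying $\varphi_h$. A timed word satisfies a formula if its first position does.

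**Definition 1.** A *kernel* is an MSO formula $\theta$ such that either

1. $\mu$ does not occur in $\theta$, or
2. in each time constraint of $\theta$, at least one of the two variable occurrences is free in $\theta$.

The formulas of *timing depth* $0$ are the Boolean combinations of kernels. Those of timing depth at most $q+1$ are the Boolean combinations of formulas $\theta$ and $\exists y\,\theta$, where $\theta$ has timing depth at most $q$. The logic $\mathsf{TL}_q$ has all modalities of timing depth at most $q$.

There is no bound on the nesting of modalities or on the quantifiers inside a kernel. Atoms are kernels, so an FO formula of quantifier rank $q$ has timing depth at most $q$.

Every untimed modality and every $\mu$-free modality is a kernel. So is every modality of EC_NTL and NMTL. Indeed, abstract and caller paths are definable in untimed MSO, and each time constraint in these modalities involves the current position.

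**Definition 2.** For $m\ge1$, a timed word belongs to $K_m$ if it has positions $x_1,\dots,x_{2m}$ such that, with $x_{2m+1}=x_1$, for all $1\le i\le m$,
$$|\tau_{x_{2i}}-\tau_{x_{2i-1}}|=1\qquad\text{and}\qquad \mu(x_{2i},x_{2i+1})\vee\mu(x_{2i+1},x_{2i}).$$
It belongs to $L_m$ if these positions can be chosen with $x_1<\dots<x_{2m}$.

The language used in [3, Theorem 2] is the restriction of $L_1$ to the words $\mathit{call}^n\mathit{ret}^n$.

**Proposition 1.** *The languages $L_m$ and $K_m$ are existential first-order, and they are definable in $\mathsf{TL}_q$ when $m\le2^q$. They are accepted by VPTA with one clock and with $m$ clocks, respectively.*

*Proof.* Definition 2 is existential first-order. Consider the kernel
$$\rho(y,y'):=\exists z\,\bigl(|\tau_z-\tau_y|=1\wedge(\mu(z,y')\vee\mu(y',z))\bigr).$$
By repeated halving, its $m$-fold composition $\rho^m$ can be written with timing depth $\lceil\log_2m\rceil$. The language $K_m$ says that the modality $\rho^m(x,x)$ holds somewhere. For $L_m$, keep only $\mu(z,y')$ in the first $m-1$ factors and only $\mu(y',z)$ in the last.

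A VPTA guesses the positions $x_i$. It checks the matched pairs by pushing indices on the stack, and it measures each of the $m$ delays with a clock. For $L_m$ the delays are successive, so one clock suffices. ∎

Our main result is that this bound on the depth is optimal.

**Theorem 1.** *Let $m\ge1$ and $q\ge0$. Over finite (resp., infinite) timed words, $L_m$ is definable in $\mathsf{TL}_q$ if and only if $m\le2^q$.*

**Corollary 1.** *Over finite (resp., infinite) timed words, $\mathsf{TL}_q$ is strictly less expressive than $\mathsf{TL}_{q+1}$, and NMTL does not define $L_2$. Every extension of NMTL by first-order modalities of bounded quantifier rank misses an existential first-order language accepted by a one-clock VPTA.*

## 4 The lower bound

We first construct the witness words. We then translate modalities on these words into MSO formulas on ordinary words, and show that such formulas cannot detect divisibility by a suitable prime. Words are finite until the end of Section 4.4.

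### 4.1 The witness words

A *layout of size $m$* is a set of $2m$ reals with two perfect matchings, whose edges are called *arches* and *links*, such that:

- the intervals spanned by the arches are pairwise disjoint or nested;
- the two ends of each link are at distance $1$;
- arches and links together form a single cycle.

Number the points $t_0,\dots,t_{2m-1}$ along the cycle, so that the arches are $\{2i,2i+1\}$ and the links are $\{2i-1,2i\}$, with indices modulo $2m$. We call the indices *blocks*.

Let $C\supseteq\{0,1\}$ be a finite set of constants. The layout is *$C$-generic* if, for $b\ne b'$, we have $|t_b-t_{b'}|\in C$ only when $\{b,b'\}$ is a link. Every layout can be made $C$-generic by translating each link by an arbitrarily small amount, since only finitely many equations between the amounts must be avoided. Small translations preserve the order of the points.

Fix a $C$-generic layout. Fix also $\varepsilon>0$, as small as desired, such that each number $t_{b'}-t_b-c$ with $c\in C$ is either $0$ or larger than $2\varepsilon$ in absolute value.

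For a prime $p$ and an integer $N\ge1$, put
$$s=1+(-1)^mp,\qquad f(k)=sk+N,\qquad D_N=\{-N,\dots,N\}.$$
Note that $p\nmid s$, and that $s$ has sign $(-1)^m$ for every $p$.

The timed word $w_{p,N}$ has a position $(b,k)$ for each block $b$ and each $k\in D_N$. The *offset* of this position is
$$o(b,k)=\begin{cases}(-1)^{\lceil b/2\rceil}\,k&\text{if } b<2m-1,\\ f(k)&\text{if } b=2m-1.\end{cases}$$
Its timestamp is $t_b+\delta\,o(b,k)$, where $\delta>0$ is chosen so that $|\delta\,o(b,k)|<\varepsilon$ for all positions. These timestamps are distinct. We list the positions in order of time and shift the word so that it starts at time $0$. In each arch, the earlier block consists of calls and the later block of returns.

**Lemma 1.** *$w_{p,N}\in K_m$ if and only if $p\mid N$. In that case, for some $k$, the positions $(1,k),\dots,(2m-1,k),(0,k)$ witness membership.*

*Proof.* All blocks have the same size and arches do not cross. Hence the word is well matched, and $\mu$ pairs the two blocks of each arch in reverse order. Block $b$ is listed by increasing $k$ if $\lceil b/2\rceil$ is even, and by decreasing $k$ otherwise. The two blocks of an arch thus have opposite directions, so $(2i,k)$ is matched with $(2i+1,k)$.

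By genericity, two positions are at distance $1$ exactly when they lie in the two blocks of a link and have equal offsets. So the link $\{2m-1,0\}$ joins $(2m-1,k)$ to $(0,f(k))$ whenever $f(k)\in D_N$, and all other links preserve $k$.

A witness for $K_m$ alternates links and arches, and therefore goes once around the cycle. It exists exactly when $f$ has a fixed point in $D_N$. The only solution of $f(k)=k$ is $k=(-1)^{m+1}N/p$. ∎

### 4.2 Unrolling the cycle

We write three turns of the cycle as the rows of a table, so that positions joined by a matching edge or a unit delay share a column.

A *lift* is an integer $j$ with $0\le j<6m$. It represents the block $j\bmod 2m$, and we write $(j,k)$ for the position $(j\bmod 2m,k)$. Define
$$\mathrm{col}_j(k)=f^{\,2-r}(k),\qquad\text{where } r=\lfloor j/(2m)\rfloor\in\{0,1,2\}.$$
We call $r$ the *turn* of $j$. For $k\in D_N$, all columns lie in $[-RN,RN)$, where $R=s^2+|s|+2$.

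Let $\bar X=X_1,\dots,X_a$ be sets of positions of $w_{p,N}$, and let $X_0$ be the set of all positions. The ordinary word $V(\bar X)$ is indexed by the integers of $[-RN,RN)$. Its letter at $\xi$ is
$$\{(j,h)\mid \xi=\mathrm{col}_j(k)\text{ for some }k\text{ with }(j,k)\in X_h\}.$$
The alphabet depends on neither $p$ nor $N$.

**Definition 3.** A modality $\alpha(x,\bar X)$ *unrolls* if, for each block $b$, there is an MSO formula $\alpha_b(y)$ over ordinary words such that, for all $p$, $N$, $\bar X$ and $k\in D_N$,
$$w_{p,N}\models\alpha((b,k),\bar X)\iff V(\bar X)\models\alpha_b(f(k)).$$

Here $f(k)$ is the column of $(b,k)$ in the middle lift $2m+b$. It is essential that $\alpha_b$ does not depend on $p$.

A *section* $J$ is a set of $2m$ consecutive lifts. It contains one lift of each block. Every arch and every link appears in $J$ as a pair of consecutive lifts, except for one, which $J$ *cuts*. The cut edge is a link if $\min J$ is even, and an arch otherwise.

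Let $w^J_{p,N}$ be the relational structure obtained from $w_{p,N}$ as follows. If $J$ cuts a link, make all time constraints between its two blocks false. If $J$ cuts an arch, make all $\mu$-atoms between its two blocks false.

**Lemma 2.** *Let $J$ be a section and let $j_1,\dots,j_n\in J$. Let $\theta(y_1,\dots,y_n,\bar X)$ be an MSO formula with constants in $C$, which may also use a unary predicate for each block. There is an MSO formula $\theta^*$ such that, for all $p$, $N$, $\bar X$ and $k_1,\dots,k_n\in D_N$,*
$$w^J_{p,N}\models\theta((j_1,k_1),\dots,(j_n,k_n),\bar X)\iff V(\bar X)\models\theta^*(\mathrm{col}_{j_1}(k_1),\dots,\mathrm{col}_{j_n}(k_n)).\tag{1}$$

*Proof.* Represent a position by its lift in $J$ and its column. The letters of $V(\bar X)$ tell which pairs represent positions, and which of these positions belong to $X_h$. An existential first-order quantifier becomes a disjunction, over $J$, of quantifiers on columns. A set quantifier becomes $2m$ set quantifiers.

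It remains to translate the atoms. Propositions and block predicates depend only on the lift. Two positions are equal when their lifts and columns agree. They are matched when their lifts form an uncut arch and their columns agree.

For $y$ in block $b$, $z$ in block $b'$ and $c\in C$, we have
$$\tau_z-\tau_y-c=(t_{b'}-t_b-c)+\delta\,(o(z)-o(y)).$$
If the first summand is nonzero, it determines the sign. Otherwise $b=b'$ or $\{b,b'\}$ is a link, and we must compare offsets.

On a single lift, the column is a nonconstant affine function of the offset. The two lifts of an uncut link share this function. It is $o\mapsto f^{2-r}(\pm o)$ for a link inside turn $r$, and $o\mapsto f^{1-r}(o)$ for the link between turns $r$ and $r+1$. In every case, the sign of its slope is independent of $p$ and $N$. So comparing offsets amounts to comparing columns.

Time constraints across a cut link are translated as false. Finally, the order of positions is given by the same sign computation with $c=0$. ∎

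**Lemma 3.** *If $m>2^q$, every modality of timing depth at most $q$ with constants in $C$ unrolls.*

*Proof.* For $1\le e\le 2m-1$, consider the sections
$$J_e=[2e,\,2e+2m-1],\qquad J'_e=[2e-1,\,2e+2m-2].$$
Call a lift $j$ *interior to $e$* if $e<\lceil j/2\rceil<e+m$. Such a lift belongs to both sections, and its block is not in the link cut by $J_e$.

We prove the following claim by induction on $d\le q$.

> Let $\theta(y_1,\dots,y_n,\bar X)$ have timing depth at most $d$ and constants in $C$. Let $E\subseteq[1,2m-1]$ consist of $2^d$ consecutive integers, and let $j_1,\dots,j_n$ be interior to every $e\in E$. Then some $\theta^*$ satisfies (1) with $w_{p,N}$ in place of $w^J_{p,N}$.

Boolean combinations are immediate. Suppose that $\theta$ is a kernel, and take any $e\in E$. If $\theta$ is $\mu$-free, cutting an arch does not affect it, and we apply Lemma 2 to $J'_e$. Otherwise, every time constraint of $\theta$ involves some $y_i$, whose block is outside the link cut by $J_e$. Cutting this link does not affect $\theta$, and we apply Lemma 2 to $J_e$.

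Now let $d>0$. A formula of depth at most $d-1$ is handled using either half of $E$. Consider $\exists y\,\theta'$, with $\theta'$ of depth at most $d-1$. We treat each possible block $b$ of $y$ separately and take the disjunction.

Put $\ell=\lceil b/2\rceil$. Since $|E|<m$, at most one element of $E$ is congruent to $\ell$ modulo $m$. Let $E'$ be a half of $E$, lower or upper, with no such element. Let $v$ be the least integer above $\max E'$ that is congruent to $\ell$. Then $v-m<\min E'$, so $e<v<e+m$ for all $e\in E'$. Hence the lift $j=b+2(v-\ell)$ of $b$ is interior to every $e\in E'$. Apply the induction hypothesis to $\theta'$, $E'$ and $j_1,\dots,j_n,j$, and quantify over the columns occupied by $j$. This proves the claim.

Finally, for a block $b$, let $j=2m+b$ and $v=\lceil j/2\rceil\in[m,2m]$. The lift $j$ is interior to each of $v-m+1,\dots,v-1$. These are $m-1\ge2^q$ consecutive integers in $[1,2m-1]$, so the claim provides $\alpha_b$. ∎

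### 4.3 Tame families of sets

Fix a prime $p$. A statement holds for *almost all $N$* if it holds for all positive multiples of some positive integer not divisible by $p$. This notion is closed under finite conjunctions. Almost all $N$ exceed any given bound, and almost all $N$ are divisible by any given integer coprime to $p$.

Let $\mathbb Z_{(p)}$ be the ring of rationals with denominator coprime to $p$.

**Definition 4.** A family $(S_N)_{N\ge1}$ of sets of integers is *tame* if one fixed Boolean combination of conditions
$$k\ge\lambda N+d\qquad\text{and}\qquad k\equiv d\pmod Q,$$
with $\lambda\in\mathbb Z_{(p)}$, $d\in\mathbb Z$ and $p\nmid Q$, defines $S_N$ for almost all $N$.

Since $\lambda N$ is an integer for almost all $N$, we may also use reversed inequalities, and inequalities with rational $d$. The family $(D_N)$ is tame.

**Lemma 4.** *Tame families are closed under Boolean operations, and under images and preimages by $f(k)=sk+N$.*

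*Proof.* Boolean operations are immediate. For the rest, we may assume that $N$ is divisible by $|s|$, and by $|s|Q$ for each modulus $Q$ in use.

For preimages, the condition $f(k)\ge\lambda N+d$ compares $k$ with $\frac{\lambda-1}{s}N+\frac ds$. The new slope is in $\mathbb Z_{(p)}$ because $p\nmid s$. The condition $f(k)\equiv d\pmod Q$ becomes $sk\equiv d\pmod Q$, which defines a union of residue classes.

For images, $\xi\in f(S_N)$ holds exactly when $s\mid\xi$ and $(\xi-N)/s\in S_N$. An inequality for $(\xi-N)/s$ compares $\xi$ with $(s\lambda+1)N+sd$. A congruence becomes $\xi\equiv sd\pmod{|s|Q}$. ∎

**Lemma 5.** *Let $V_N$ be words over a fixed finite alphabet, indexed by $[-RN,RN)$, such that the occurrences of each letter form a tame family. Let $\beta(y)$ be an MSO formula with an exponent $n$ not divisible by $p$. Then the sets $\{\xi\mid V_N\models\beta(\xi)\}$ form a tame family.*

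*Proof.* Consider the conditions that define the letters. Let
$$-R=\lambda_0<\lambda_1<\dots<\lambda_l=R$$
list $\pm R$ and the slopes between them that occur in these conditions. Inequalities with other slopes have a fixed truth value on $[-RN,RN)$ for large $N$.

Let $Q$ be a common multiple of the moduli. Let $B$ be a multiple of $nQ$ that exceeds $|d|$ for every constant $d$ in the inequalities. Choose both coprime to $p$. For almost all $N$, the numbers $\lambda_iN$ are multiples of $B$ and are at least $5B$ apart.

Cut each segment $[\lambda_{i-1}N,\lambda_iN)$ into slices of length $B$. Its first and last slices carry words $u_i$ and $v_i$ that do not depend on $N$. On the other slices, every inequality has a fixed truth value. Each of them therefore carries $z_i^n$, for a word $z_i$ of length $Q$ that does not depend on $N$. Thus
$$V_N=\prod_{i=1}^{l}u_i\,(z_i^n)^{h_i}\,v_i,\qquad h_i\ge3,$$
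and only the numbers $h_i$ depend on $N$.

Mark a position $\xi$. Every nonempty run of unmarked slices $z_i^n$ can be shortened to one slice without changing the truth of $\beta(\xi)$. So this truth value depends only on:

- the segment containing $\xi$;
- the residue of $\xi$ modulo $B$;
- whether the slice of $\xi$ is the first, second, last but one or last of its segment, or none of these.

All these cases are described by conditions allowed in Definition 4. ∎

**Proposition 2.** *Let $\varphi$ be a temporal formula all of whose modalities unroll. There are a prime $p$ and an integer $N$ with $p\nmid N$ such that $w_{p,N}$ and $w_{p,pN}$ agree on $\varphi$. In particular, $\varphi$ does not define $K_m$ on the witness words.*

*Proof.* Definition 3 gives finitely many formulas $\alpha_b$ for the modalities of $\varphi$, none of which depends on $p$. Fix an exponent for each, and choose a prime $p$ dividing none of these exponents.

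We show by induction that, for each subformula $\psi$ and block $b$, the sets
$$S_N^{\psi,b}=\{k\in D_N\mid \psi\text{ holds at }(b,k)\text{ in }w_{p,N}\}$$
form a tame family. A proposition gives $D_N$ or $\emptyset$, and Boolean connectives are immediate.

Let $\psi=\alpha(\psi_1,\dots,\psi_a)$, and let $V_N=V(\bar X)$, where $\bar X$ lists the truth sets of the $\psi_h$. Within $[-RN,RN)$, the occurrences of a letter of $V_N$ are a Boolean combination of images of the sets $D_N$ and $S_N^{\psi_h,b'}$ under $f^0$, $f^1$ and $f^2$. They are tame by Lemma 4. Hence
$$S_N^{\psi,b}=D_N\cap f^{-1}\bigl(\{\xi\mid V_N\models\alpha_b(\xi)\}\bigr)$$
is tame by Lemmas 4 and 5.

The first position of $w_{p,N}$ is $(b,N)$ or $(b,-N)$, where the block and the sign depend only on the layout. At $k=\pm N$, each condition of Definition 4 has a constant truth value for almost all $N$. So there is an $N$ with $p\nmid N$ such that $\varphi$ has the same value on all words $w_{p,iN}$ with $i\ge1$. Take $i=1$ and $i=p$. By Lemma 1, exactly one of these two words is in $K_m$. ∎

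### 4.4 Proof of Theorem 1

Proposition 1 gives one direction. For the other, let $m>2^q$ and $\varphi\in\mathsf{TL}_q$. Let $C$ consist of $0$, $1$ and the constants of $\varphi$.

Take the layout with $t_b=b$ for $1\le b<2m$ and $t_0=2m$, and make it $C$-generic. Its blocks appear in the order $1,\dots,2m-1,0$. By Lemma 1, $w_{p,N}\in L_m$ exactly when $p\mid N$. Lemma 3 and Proposition 2 show that $\varphi$ does not define $L_m$ over finite words.

For infinite words, append to $w_{p,N}$ an infinite *tail* of internal positions, each occurring $1+\max C$ time units after its predecessor. This does not change membership in $L_m$. The argument needs two adjustments.

First, append the tail, labelled by membership in $\bar X$, to $V(\bar X)$. Treat it as an extra block with a single lift, which belongs to every section and is interior to every $e$. Its positions are represented by their copies in $V(\bar X)$. Time constraints involving the tail are determined by the order, so Lemma 2 still holds. Lemma 3 still holds because a variable in the tail places no restriction on $E$.

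Second, add to the induction in Proposition 2 the assertion that each subformula has the same truth set on the tail for almost all $N$. The words in Lemma 5 then have a fixed infinite suffix. The same shortening of runs proves tameness on the finite part. It also shows that truth at each position of the suffix is independent of $N$. This completes the proof. ∎

For $m=1$, the construction gives a stronger form of the finite-word case of [3, Theorem 2].

**Proposition 3.** *Suppose that each modality of $\varphi$ is an MSO formula that omits either $\mu$ or time constraints. Then $\varphi$ does not define $L_1$ on the timings of the words $\mathit{call}^n\mathit{ret}^n$.*

*Proof.* Use the preceding layout with $m=1$. Each middle lift lies in a section that cuts the link and in a section that cuts the arch. By Lemma 2, both kinds of modalities unroll, and Proposition 2 applies. ∎

## 5 Automata modalities and the within operator

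In this section, words are finite. We add two constructs that are not covered by a bound on timing depth.

An *automaton modality* $\alpha_{\mathcal A}(x,\bar X)$ says that a VPTA $\mathcal A$ accepts the timed word annotated with $x$ and $\bar X$. Clocks start from zero at the first position, and they may be reset arbitrarily often. This is an MSO property. One guesses the transitions, checks the stack using $\mu$, and checks each guard by a time constraint reaching back to the last reset.

The *within* formula $\mathsf W\psi$ [1] holds at $i$ if $i$ is a call and $\psi$ is satisfied by the timed factor from $i$ to its matching return. If there is no matching return, the factor extends to the end of the word.

The within operator is strong enough to define every $L_m$. Write $\Diamond_{=1}$ for the global MTL modality "at some position exactly one time unit later", and $\bigcirc^{\mathsf a}$ for the abstract next modality, which moves from a call to its matching return. Let $\mathit{last}$ hold at the last position, and put
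$$\psi_1=\Diamond_{=1}\mathit{last},\qquad \psi_{i+1}=\Diamond_{=1}(\mathit{call}\wedge\bigcirc^{\mathsf a}\psi_i).$$
Then $L_m$ says that some matched call satisfies $\mathsf W\psi_m$. By Theorem 1, no $\mathsf{TL}_q$ subsumes NMTL with $\mathsf W$. Nevertheless, $\mathsf W$ does not give completeness.

Let $\mathsf{TL}_{q,\kappa}$ extend $\mathsf{TL}_q$ with $\mathsf W$ and all automaton modalities having at most $\kappa$ clocks. All constructs may be nested and negated freely.

**Theorem 2.** *Let $m\ge3$ be odd and let $q,\kappa\ge0$. If $m\le\max(2^q,\kappa)$, then $K_m$ is definable in $\mathsf{TL}_{q,\kappa}$ over finite timed words. Otherwise it is not definable, even over well-matched words with strictly increasing timestamps and duration less than $2$.*

*Proof.* The first part follows from Proposition 1. Let $m>\max(2^q,\kappa)$ and $\varphi\in\mathsf{TL}_{q,\kappa}$. Let $C$ consist of $0$, $1$ and all constants of $\varphi$.

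Put $\eta=1/(2m)$ and take the points $i\eta$ and $1+i\eta$ for $1\le i\le m$. Rank them $1,\dots,2m$ in increasing order. For $1\le i\le m$, a link joins ranks $i$ and $i+m$, and an arch joins ranks $2i-1$ and $2i$. From an odd rank $i$, an arch followed by a link leads to $i+m+1$ modulo $2m$. Since $\gcd(m+1,2m)=2$, this map cycles through all odd ranks. We therefore have a layout, which we make $C$-generic. For a small perturbation and small $\varepsilon$, its witness words have duration less than $2$.

We view each outermost subformula $\mathsf W\psi$ as a modality without arguments. By Lemma 3 and Proposition 2, it suffices to show that the two new kinds of modalities unroll.

*Within.* The formula $\mathsf W\psi$ is expressed in MSO by translating $\psi$ and relativizing its quantifiers to the factor. In our layout the two blocks of an arch are adjacent, so the factor lies inside one arch. No arch is a link, so no time constraint across a link is evaluated. Lemma 2 now applies with the section $[2m,4m-1]$.

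*Automata.* Regard the first position as a reset of every clock. Say that a clock *uses* a link in a run if, at some position of the later block of the link, the most recent earlier reset of that clock lies in the earlier block.

Every link goes from the first half of the word to the second half. So the reset in question is the last reset of that clock in the first half, and each clock uses at most one link. As $\kappa<m$, every run leaves some link unused.

Thus $\alpha_{\mathcal A}$ is equivalent on the witness words to the disjunction, over all links, of the statements "there is an accepting run that does not use this link". Each statement is MSO-definable with block predicates, and is unaffected by cutting its link. For every link and block $b$, some section cuts that link and contains $2m+b$. Applying Lemma 2 to each disjunct gives $\alpha_b$. ∎

## 6 Arbitrary sets of nested words

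One might hope to recover completeness by restricting the control flow of the program. We show that only a bound on the nesting depth achieves this. The set below need not be regular, context-free or even decidable.

**Theorem 3.** *Let $U$ be any set of nonempty finite untimed words.*

1. *If $U$ has bounded nesting depth, every FO sentence is equivalent to a $\mathsf{TL}_0$ formula on the timings of $U$.*
2. *Otherwise, for every $q$ and every odd $m>2^q$, no $\mathsf{TL}_q$ formula defines $K_m$ on the timings of $U$ of duration less than $3$. Here timings may contain simultaneous events.*

For the first part, let $\mu_0$ be false. Let $\mu_{d+1}(x,y)$ say that $x$ is a call, $y>x$ is a return, and every call or return strictly between them is $\mu_d$-related to another position strictly between them. On words of nesting depth at most $d$, the formula $\mu_d$ defines $\mu$. Every FO sentence thus becomes $\mu$-free, and so is a kernel.

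For the second part, we begin with a single chain of recursive calls.

**Lemma 6.** *Let $m>2^q$ be odd. There is a layout of size $m$ whose witness words have the form $\mathit{call}^n\mathit{ret}^n$ and duration less than $3$. This remains true under small perturbations, provided $\varepsilon$ is small.*

*Proof.* Write $m=2g+1$ and $\eta=1/(2m)$. Link $i\eta$ with $1+i\eta$ for $1\le i\le g$. Link $1+i\eta$ with $2+i\eta$ for $g<i\le m$. These $2m$ points lie in $(0,5/2]$. Rank them in increasing order, and let arch $i$ join ranks $i$ and $2m+1-i$, for $1\le i\le m$. All arches are nested.

The first $g$ links join arches $i$ and $i+g$, for $1\le i\le g$. The next link joins arches $g+1$ and $m$. The remaining links join arches $i+g+1$ and $i$, for $1\le i\le g$. So the links join each arch $i$ to arch $i+g$ modulo $m$. Since $\gcd(g,m)=1$, there is a single cycle. ∎

*Proof of Theorem 3(2).* Suppose that $\varphi\in\mathsf{TL}_q$ defines $K_m$ on the stated timings. Let $r$ be the quantifier rank of an MSO sentence equivalent to $\varphi$. We turn $\varphi$ into a $\mathsf{TL}_q$ formula that defines $K_m$ on the witness words of Lemma 6.

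*Cells.* Let $\sigma$ contain a chain of $n$ nested matched pairs, numbered from the outside. Factor it as
$$\sigma=u_1\cdots u_n\,v_n\cdots v_1.$$
For $i\ge2$, the factor $u_i$ starts at the $i$-th call of the chain and $v_i$ ends at its return. The factor $v_n$ consists of that return alone. The *cell* $(u_i,v_i)$ is the substructure on these two factors, with a predicate marking $u_i$. Every matched pair of $\sigma$ lies inside one cell.

For a timing $w$ of $\mathit{call}^n\mathit{ret}^n$, define a timing $\sigma[w]$ as follows. All positions of $u_i$ receive the timestamp of the $i$-th call of $w$. All positions of $v_i$ receive the timestamp of its matching return.

*Making the cells uniform.* Colour any two pairs of a chain by the rank-$r$ MSO type of the cell that runs from the outer pair, included, to the inner pair, excluded. By Ramsey's theorem, words of $U$ contain arbitrarily long homogeneous chains. For such a chain, cells $2,\dots,n-1$ have a common type.

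Some triple of first, middle and last types occurs for arbitrarily long homogeneous chains. Dropping a pair from the chain, other than the first two and the last, preserves this triple. Hence for every $n\ge3$ there is a word $\sigma_n\in U$ with a chain of length $n$ having this triple.

Let $(u,v)$, $(u',v')$ and $(u'',v'')$ be the cells of $\sigma_3$, and put
$$\sigma'_n=u\,(u')^{n-2}\,u''v''\,(v')^{n-2}\,v.$$
The timed words $\sigma_n[w]$ and $\sigma'_n[w]$ agree on $\varphi$. Indeed, corresponding cells have the same rank-$r$ type, and Duplicator can play the $r$-round MSO game cell by cell. Time constraints, and the order between different cells, depend only on the factors containing the positions.

*Removing the cells.* Represent a position of $\sigma'_n[w]$ by a pair $(i,h)$. Here $i$ is the position of $w$ that supplies its timestamp, and $h$ is the corresponding position of the fixed word $\sigma_3$. For each $h$, the admissible $i$ are the first call, the middle calls, the last call, or one of the three analogous sets of returns. These sets are definable without $\mu$ or time constraints.

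In this representation, labels depend only on $h$, the order is lexicographic, and time constraints are those of $w$. Moreover, $\mu((i,h),(i',h'))$ holds exactly when $\mu(h,h')$ holds in $\sigma_3$ and either $i=i'$ or $\mu(i,i')$.

Replace each existential first-order quantifier by a finite disjunction over $h$, and each set variable by a tuple of sets indexed by $h$. This translation preserves both kinds of kernels, and it preserves timing depth. By induction, each subformula $\psi$ of $\varphi$ yields formulas $\psi_h\in\mathsf{TL}_q$ such that $\psi_h$ holds at $i$ exactly when $(i,h)$ exists and satisfies $\psi$. Taking $h$ to be the first position of $\sigma_3$, we obtain one formula $\varphi'\in\mathsf{TL}_q$ such that
$$w\models\varphi'\iff\sigma_n[w]\models\varphi$$
for all $n\ge3$ and all timings $w$ of $\mathit{call}^n\mathit{ret}^n$.

*The contradiction.* Make the layout of Lemma 6 generic for $0$, $1$ and the constants of $\varphi'$. Let $w$ be one of its witness words, with $n$ calls. We claim that $\sigma_n[w]\in K_m$ if and only if $w\in K_m$.

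A witness in $w$ transfers to the chain of $\sigma_n$. Conversely, project a witness in $\sigma_n[w]$ to $w$. Each matched pair projects to a matched pair or to a single position. This gives a closed walk on the cycle of blocks with exactly $m$ link steps and at most $m$ arch steps.

A closed walk on a cycle traverses all edges with the same parity. Since $m$ is odd, this parity is odd, so all $m$ arches are traversed. Hence no matched pair collapses, and the projection is a witness in $w$.

The word $\sigma_n[w]$ is a timing of a word of $U$ and has duration less than $3$. Therefore $\varphi'$ defines $K_m$ on all witness words of this layout. This contradicts Lemma 3 and Proposition 2. ∎

## 7 Conclusions

The expressiveness of EC_NTL and NMTL can be raised through infinitely many strict levels, and no level contains first-order logic. The separating languages need only one clock. Bounded time, rational constants, counting and the within operator each lead to completeness in a setting with only time or only nesting. On timed nested words they fail even in combination.

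Our results concern the pointwise semantics, and they do not cover arbitrary MSO modalities that mix matching with time constraints. The languages $K_m$ and $L_m$ can be defined with three first-order variables, so our examples do not exclude a complete logic with two reference points. Three variables suffice for sentences over nested words [1] and over orders with monotone relations [5]. We leave open whether any fixed number of variables suffices over timed nested words.

## References

[1] R. Alur, M. Arenas, P. Barceló, K. Etessami, N. Immerman and L. Libkin. First-order and temporal logics for nested words. *Logical Methods in Computer Science* 4(4), 2008.

[2] R. Alur, K. Etessami and P. Madhusudan. A temporal logic of nested calls and returns. *TACAS*, 2004.

[3] L. Bozzelli, A. Murano and A. Peron. Timed context-free temporal logics. *GandALF 2018*, EPTCS 277, pp. 235–249. arXiv:1911.08406.

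[4] M. Emmi and R. Majumdar. Decision problems for the verification of real-time software. *HSCC*, 2006.

[5] M. Fortin. FO = FO³ for linear orders with monotone binary relations. *ICALP*, 2019. arXiv:1904.00189.

[6] Y. Hirshfeld and A. Rabinovich. Expressiveness of metric modalities for continuous time. *Logical Methods in Computer Science* 3(1), 2007.

[7] H.-M. Ho, J. Ouaknine and J. Worrell. On the expressiveness and monitoring of metric temporal logic. *Logical Methods in Computer Science* 15(2), 2019.

[8] P. Hunter. When is metric temporal logic expressively complete? *CSL*, 2013.

[9] P. Hunter, J. Ouaknine and J. Worrell. Expressive completeness for metric temporal logic. *LICS*, 2013.

[10] H. Kamp. *Tense Logic and the Theory of Linear Order*. PhD thesis, University of California, Los Angeles, 1968.

[11] L. Libkin. *Elements of Finite Model Theory*. Springer, 2004.

[12] J. Ouaknine, A. Rabinovich and J. Worrell. Time-bounded verification. *CONCUR*, 2009.

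[13] W. Thomas. Languages, automata, and logic. In *Handbook of Formal Languages*, vol. 3. Springer, 1997.
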